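# From independent observations to longitudinal data: an entropy bound for the complete pooled sample under a joint density condition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider $m$ independent subjects with $n$ observations in all and $N=n/m$ per subject on average. Given a subject effect, the joint density of any $l$ observations of a subject is assumed to be bounded by a product of $l$ factors with bounded mean and mean square. The dependence is otherwise unspecified and may vary with the subject. We show that the complete data, listed in random order, are within relative entropy $O(N\log^{11}n)$ of an independent sample. No observation is discarded or perturbed, the bound does not depend on the sample space, and order $N\log m$ is unavoidable. Under the same condition, any estimator that ignores the subject labels, and has squared error at most $a_n+cv/n$ with probability $1-e^{-v}$ for independent data, has squared error at most $a_n+O_p(m^{-1}\log^{11}n)$ for longitudinal data.

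*Some key words:* Longitudinal data; M-estimator; Relative entropy; Spread lemma; Working independence.

## 1. INTRODUCTION

Longitudinal data are often analysed by methods designed for independent observations. Suppose that subject $i$, for $i=1,\ldots,m$, supplies $n_i$ observations $Z_{ij}=(x_{ij},t_{ij},y_{ij})$, and that different subjects are independent. Write $n=\sum_i n_i$ and $N=n/m$. A leading example is the semiparametric model
$$y_{ij}=x_{ij}^{\rm T}\beta_0+f_0(t_{ij})+e_{ij}. \tag{1.1}$$
He, Zhu & Fung (2002) showed that the spline M-estimator of He & Shi (1996) keeps its optimal rate in (1.1) when the $n_i$ are bounded and the dependence within subjects is ignored. This is the working independence approach of Liang & Zeger (1986).

Similar conclusions have since been reached one method at a time. Cai & Yuan (2011) and Zhang & Wang (2016) found, for splines and local linear smoothers, that the squared error has the order for $n$ independent observations plus a term of order $1/m$. Yan & Yao (2023) obtained such a bound for least squares over general function classes, with errors made of a random curve and independent noise, and Li (2026) treated other response families. Yang (2001) gave a related minimax result for Gaussian errors independent of the design.

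Another line of work compares distributions. Superpositions of independent point processes are approximately Poisson under suitable conditions (Grigelionis, 1963; Brown, 1983), and Kontoyiannis, Harremoës & Johnson (2005) gave entropy bounds for sums of counts. Han & Niles-Weed (2024) bounded the $\chi^2$ divergence between a shuffled sample of independent, differently distributed observations and an identically distributed sample. Their setting is $n_i=1$, where their bounds do not grow with $n$.

The purpose of this paper is to make the passage from independent to longitudinal data once, for all estimators that ignore the subject labels. Under a bound on joint densities within subjects, the relative entropy between the pooled data and an independent sample is, up to logarithms, the size of one subject. It does not accumulate over the $m$ subjects. The result concerns the data as observed, with arbitrarily large $N$, continuous or discrete responses, and covariates of any dimension that may themselves be dependent.

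Section 2 describes the estimators covered. Section 3 gives the main theorem and its limits, and §4 verifies the assumption in several models. Proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

Let the $Z_{ij}$ take values in a standard Borel space $\mathcal Z$. The sizes $n_i\ge1$ are nonrandom and $m\ge2$. The pooled marginal distribution is
$$Q=n^{-1}\sum_{i=1}^m\sum_{j=1}^{n_i}{\rm law}(Z_{ij}).$$
Let $P_n$ be the law of all $n$ observations listed in uniformly random order, and let $Q^n$ be the law of an independent sample from $Q$.

A *working independence estimator* is any rule, possibly randomised, that is invariant to the order of the $n$ observations and does not use the subject labels. Its distribution for longitudinal data is its distribution under $P_n$. One example is the minimiser of
$$\sum_{i=1}^m\sum_{j=1}^{n_i}\rho\{y_{ij}-x_{ij}^{\rm T}\beta-f(t_{ij})\}$$
over $\beta$ and a spline space. The rule may include knot selection, cross-validation or a nonconvex optimisation. An algorithm that depends on the order qualifies once the data are shuffled.

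The target is a feature of $Q$, such as its conditional mean or median function. Write ${\rm err}$ for the squared error, or any other loss, of the estimator. We take as given a guarantee for independent data of the form
$$Q^n({\rm err}>a_n+cv/n)\le e^{-v}\qquad(v>0). \tag{2.1}$$
Such bounds are the usual outcome of empirical process analyses of M-estimators under boundedness and curvature conditions; see Bartlett, Bousquet & Mendelson (2005) and Massart & Nédélec (2006). We use nothing else about the estimator.

## 3. ASYMPTOTIC THEORY

Each subject may carry an unobserved random effect $U_i$ of any kind. The vectors $(U_i,Z_{i1},\ldots,Z_{in_i})$ are independent but need not be identically distributed.

*Assumption 1.* There are a number $A\ge1$ and measurable functions $w_i(z)=w_i(U_i,z)\ge0$ with the following properties.

(a) For every $l\le n_i$ and every measurable $F\ge0$,
$$E\Big\{\sum F(Z_{ij_1},\ldots,Z_{ij_l})\,\Big|\,U_i\Big\}\le N^l\int F(z_1,\ldots,z_l)\prod_{k=1}^l w_i(z_k)\,Q(dz_k),$$
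where the sum is over ordered $l$-tuples of distinct indices.

(b) We have $Ew_i(z)\le A$ for every $z$, and $E\int w_i^2\,dQ\le A^2$.

For equal $n_i$, it suffices that any $l$ observations of a subject have joint density at most $A^l$ with respect to $Q^l$. No mixing, covariance model or bound on conditional densities is required. The assumption implies that $n_i\le AN$. It excludes a continuous covariate that is constant over repeated visits, since ties then make $P_n$ and $Q^n$ mutually singular.

Let $D$ denote relative entropy.

**THEOREM 1.** *There is an absolute constant $C$ such that, under Assumption 1,*
$$D(P_n\,\|\,Q^n)\le\Delta=CA^3N\log^{11}n. \tag{3.1}$$

We take $C$ large enough that $\Delta\ge1$. The first consequence transfers error bounds.

**COROLLARY 1.** *Under Assumption 1, every event $B$ satisfies $P_n(B)\le2\Delta/\log\{1/Q^n(B)\}$. If a working independence estimator satisfies* (2.1)*, then for the longitudinal data and any $0<\alpha<1$, with probability at least $1-\alpha$,*
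$${\rm err}\le a_n+\frac{2cCA^3\log^{11}n}{\alpha m}. \tag{3.2}$$

The term $a_n$ is unchanged, including its constant. Also, for fixed $A$, any conclusion that fails with probability exponentially small in $n$ under independence holds with probability tending to one as soon as $m/\log^{11}n\to\infty$.

The second consequence shows that dependence acts as a small contamination.

**COROLLARY 2.** *Under Assumption 1, the shuffled data can be coupled with an independent sample from $Q$ so that the expected fraction of positions at which they differ is at most $\{CA^3\log^{11}n/(2m)\}^{1/2}$.*

The next theorem shows that (3.1) is sharp in $N$ and $m$ apart from the power of the logarithm. It also shows that bounding only the joint density of the whole subject is not enough.

**THEOREM 2.** *Let $n_i=N\ge2$ for all $i$.*

(a) *There is a model satisfying Assumption 1 with $A=1$ for which $D(P_n\|Q^n)\ge\frac12(N-1)\log m$.*

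(b) *If $N\ge3\log_2n$, there is a model in which each subject has joint density at most $2^N$ with respect to $Q^N$, but $D(P_n\|Q^n)\ge n/9$.*

The powers of $m$ in the corollaries are also sharp. Let all $N$ observations of subject $i$ equal one random sign $U_i$, so that Assumption 1 holds with $w_i(z)=2I(z=U_i)$. The sample mean satisfies (2.1) with $a_n=O(1/n)$, but its longitudinal error is of order $m^{-1/2}$. For large $N$, any coupling with an independent sample must therefore alter a fraction of order $m^{-1/2}$.

This example also shows that standard errors do not transfer. Inference about $\beta_0$ still calls for a sandwich estimator such as that of He et al. (2002). We have not tried to optimise the exponents in (3.1).

The difficulty in proving Theorem 1 is that some observations of a subject can locate the others almost exactly. For instance, $N$ binary responses can encode $N$ digits of one covariate. The proof first embeds each subject in a Poisson sample, which also reduces the sample space to a set of size polynomial in $n$. It then shows, working through groups of subjects of increasing size, that sharp predictions become rare once some independent points are mixed into the data. Finally, it extracts those independent points from other subjects, so that nothing has to be added.

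## 4. EXAMPLES

Suppose that any $l$ covariate vectors $(x_{ij},t_{ij})$ of a subject have joint density at most $a_0^l$ with respect to the $l$-fold product of the pooled covariate distribution. For independent and identically distributed covariates, $a_0=1$.

**PROPOSITION 1.** *Under this condition, Assumption 1 holds with $A=a_0a\max_in_i/N$ in each of the following cases.*

(i) *The response is categorical and $Q(y\mid x,t)\ge1/a$. The joint law of a subject's responses given its covariates is otherwise arbitrary.*

(ii) *In* (1.1)*, $e_{ij}=b_{ij}+\epsilon_{ij}$. The $b_{ij}$ lie in $[-B,B]$ and may depend in any way on each other and on the subject's covariates. The $\epsilon_{ij}$ are independent of each other and of everything else, with a density $k$ such that $k(e-b)\le a\,k(e-b')$ for all $e$ and all $|b|,|b'|\le B$.*

(iii) *In* (1.1)*, $e_{ij}=b_{ij}(x_{ij},t_{ij})+\epsilon_{ij}$, where the $\epsilon_{ij}$ are independent $N(0,\sigma^2)$ noise. The random functions $b_{i1},\ldots,b_{in_i}$ are independent of the covariates and the noise, and each $b_{ij}(x,t)$ is $N(0,\tau^2)$. Their joint law is otherwise arbitrary. Here $a=(1+\tau^2/\sigma^2)^{1/2}$.*

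Case (ii) includes Laplace, logistic, Student and Cauchy noise. Case (iii) includes the Gaussian process model with normal noise simulated by He et al. (2002), and allows each subject its own correlation function.

As an illustration, suppose that $A$ is bounded and an estimator of $f_0$ satisfies (2.1) with $a_n$ of order $n^{-2\gamma/(2\gamma+1)}$. The last term of (3.2) is then negligible whenever $N\le m^\kappa$ for some $\kappa<1/(2\gamma)$. This is the boundary that Cai & Yuan (2011) found for smoothing splines, now obtained without reference to the form of the estimator.

## APPENDIX

### *Proofs*

Below, $C$ denotes absolute constants and $H$ denotes Shannon entropy. The function $\phi(x)=x\log x-x+1$ is convex and at most $(x-1)^2$. We use the chain rule, convexity and data processing for $D$, and the inequality
$$E_PF\le D(P\|P')+\log E_{P'}e^F. \tag{A.1}$$

A collection of points in a finite set is identified with its count vector $x$, with total $|x|$. Inequalities and positive parts are coordinatewise. For count vectors $x$ and $k$, put
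$$(x)_k=\prod_zx(z)\{x(z)-1\}\cdots\{x(z)-k(z)+1\},\qquad\mu^k=\prod_z\mu(z)^{k(z)}.$$
Let ${\rm Po}(\mu)$ be the law of independent Poisson counts with means $\mu(z)$.

Call $X$ *$\mu$-spread* if $E(X)_k\le\mu^k$ for every $k$. A ${\rm Po}(\mu)$ vector is $\mu$-spread, as is any vector bounded by a $\mu$-spread one. By Vandermonde's identity,
$$(x+y)_s=\sum_k\binom xk(s)_k(y)_{s-k}, \tag{A.2}$$
the sum of independent $\mu$-spread and $\mu'$-spread vectors is $(\mu+\mu')$-spread.

Lemmas 1 and 2 give a coupling form of the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021). The resampling argument is that of Mossel et al. (2022).

**LEMMA 1.** *Let $S$ be bounded and $\mu$-spread, and let $W\sim{\rm Po}(\nu)$ be independent of $S$, with $\nu>0$. Draw $S'$ afresh from the conditional law of $S$ given $S+W$. For $c\ge1$,*
$$D\{S+W\,\|\,{\rm Po}(\nu)\}+E|(S'-W)_+|\log c\le\sum_zES(z)\log\{1+c\mu(z)/\nu(z)\}.$$

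*Proof.* The density of $S+W$ with respect to ${\rm Po}(\nu)$ is $L(x)=\sum_{s'}{\rm pr}(S=s')(x)_{s'}\nu^{-s'}$, and the summands are proportional to the posterior probabilities. Hence
$$E\{c^{|(S'-W)_+|}L(S+W)\mid S=s\}=\sum_{s'}{\rm pr}(S=s')\nu^{-s'}E\{c^{|(s'-W)_+|}(s+W)_{s'}\}.$$
Expand $(s+W)_{s'}$ by (A.2). Nonzero terms have $k\ge(s'-W)_+$, and $E(W)_{s'-k}=\nu^{s'-k}$. The expression is therefore at most
$$\sum_k\binom skc^{|k|}\nu^{-k}E(S)_k\le\prod_z\{1+c\mu(z)/\nu(z)\}^{s(z)}.$$
Take logarithms, apply Jensen's inequality and average over $s$. ∎

**LEMMA 2.** *For every integer $r\ge1$, a bounded $\mu$-spread vector $S$ can be coupled with $\Pi\sim{\rm Po}(4r\mu)$ so that $E|(S-\Pi)_+|\le2^{-r}E|S|$.*

*Proof.* Discard coordinates where $\mu=0$. We construct independent $W_1,\ldots,W_k\sim{\rm Po}(4\mu)$ and a copy $S^{(k)}$ of $S$ such that $F_k=(S^{(k)}-W_1-\cdots-W_k)_+$ is $\mu$-spread given $W_1,\ldots,W_k$. Start with $S^{(0)}=S$.

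Take a new independent $W_{k+1}$, and draw $S^{(k+1)}$ afresh from the conditional law of $S^{(k)}$ given $W_1,\ldots,W_k$ and $F_k+W_{k+1}$. It is again a copy of $S$. Moreover, $F'=(S^{(k+1)}-W_1-\cdots-W_k)_+$ is a posterior draw of $F_k$, so $F'\le F_k+W_{k+1}$. Thus $F_{k+1}=(F'-W_{k+1})_+\le F_k$. Since $W_{k+1}$ is independent of $(F_k,W_1,\ldots,W_k)$, the conditional spread property persists.

Lemma 1, applied given $W_1,\ldots,W_k$ with $c=4$, yields $E|F_{k+1}|\log4\le E|F_k|\log2$. Put $\Pi=W_1+\cdots+W_r$. ∎

In the next two lemmas the space is $\{1,\ldots,G\}$, with $G\ge8$. Its uniform distribution is $u$, and $\int$ means integration with respect to $u$.

**LEMMA 3.** *Let $(U_i,\Pi_i,S_i)$, for $i$ in a set $I$ of $K$ subjects, be independent, with $S_i\le\Pi_i$. Given $U_i$, let $\Pi_i\sim{\rm Po}(\lambda_iu)$, where the function $\lambda_i$ is determined by $U_i$ and $E\lambda_i\le M$ everywhere. Suppose that $S=\sum_iS_i$ satisfies $|S|\le\nu$ for a number $\nu$. Let $W\sim{\rm Po}(bu)$ be independent of these variables, with $b>0$ and $\max(K,\nu+b)\le G$. Put $\mu=G\,ES$ and $V=\sum_iE\int\lambda_i^2$. Then*
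$$D[S+W\,\|\,{\rm Po}\{(\nu+b)u\}]\le C\log^3G\,\Big\{1+\Big(1+\frac{KM}b\Big)\frac Vb+\frac1b\int(\mu-\nu)^2\Big\}.$$

*Proof.* Write $W=\sum_iW_i$ with independent $W_i\sim{\rm Po}(bu/K)$. Regard $S_i$ as a subcollection of $\Pi_i$, and give every point of the $\Pi_i$ and $W_i$ an independent uniform arrival time in $(0,1)$.

Fix a time $s=1-\eta$. Let $T_i$ and $\Pi_i'$ be the parts of $S_i$ and $\Pi_i$ still to arrive. For $J\subset I$, let $O_J$ count the points of $\sum_{i\in J}(S_i+W_i)$ that have arrived, and define
$$\mathcal F_J=\sigma(O_J,\,U_i:i\in J),\qquad h_J=\frac G\eta E\Big(\sum_{i\in J}T_i\,\Big|\,\mathcal F_J\Big),$$
$$\lambda_J=\sum_{i\in J}\lambda_i,\qquad V_J=\sum_{i\in J}E\int\lambda_i^2.$$

By the likelihood formula of Jacod (1975), a multivariate counting process with intensities $\alpha_a(s)$ has relative entropy $E\int_0^1\sum_a\alpha^0_a\phi\{\alpha_a(s)/\alpha_a^0\}ds$ with respect to independent Poisson processes of rates $\alpha_a^0$. The arrivals of $S+W$ have intensities $\{b+E(h_I\mid O_I)\}/G$. With $\omega=\nu+b$, Jensen's inequality bounds the required entropy by
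$$\int_0^1\Phi(\eta)\,d\eta,\qquad\Phi(\eta)=E\int\omega\,\phi\{(b+h_I)/\omega\}. \tag{A.3}$$

*Large values of $h_J$ carry little mass.* Fix $i\in J$ and condition on the subject effects. The arrived part of $S_i$ is bounded by the arrived part of $\Pi_i$, which is Poisson and independent of $\Pi_i'$. It is thus $s\lambda_iu$-spread given $\Pi_i'$.

Apply Lemma 1 given $\Pi_i'$, with $c=1$ and with the arrived part of $\sum_{j\in J}W_j$ as the Poisson vector. Adding the other subjects' independent points cannot increase information. Hence the mutual information between $\Pi_i'$ and $O_J$ is at most $K\int\lambda_i^2/(b|J|)$. For any $\mathcal F_J$-measurable set $R$, (A.1) now gives
$$ET_i(R)\le E\Pi_i'(R)\le\frac{K}{b|J|}E\int\lambda_i^2+(e-1)\eta E\int_R\lambda_i.$$
Sum over $i\in J$ and take $R=R_J=\{h_J>4\lambda_J\}$. The last term is then at most half the left-hand side, so
$$E\int_{R_J}h_J\le\frac{2KV_J}{\eta b|J|}. \tag{A.4}$$

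*Decomposition by group size.* Halve $I$ repeatedly, as evenly as possible, leaving singletons intact. This gives nested partitions at levels $0,\ldots,L=\lceil\log_2K\rceil$, from the singletons up to $I$. Each group is at most three times as large as any of its children.

Assign a point of $T_i$ to the lowest level at which it lies outside $R_J$, where $J$ is the group containing $i$ at that level. Leave it unassigned if there is no such level. For a group $J$ at a given level, let $r_J$ be $G/\eta$ times the conditional expectation, given $\mathcal F_J$, of its points assigned to that level.

Then $0\le r_J\le4\lambda_J$. Above level zero, each assigned point lies in $R_{J'}$ for the child $J'$ it comes from, so (A.4) gives $|J|E\int r_J\le6KV_J/(\eta b)$. Also,
$$r_J^2\le4|J|Mr_J+4|\lambda_J-E\lambda_J|r_J,$$
which implies $r_J^2\le8|J|Mr_J+16(\lambda_J-E\lambda_J)^2$. Summing over one level gives
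$$\sum_JE\int r_J^2\le48(1+KM/b)V/\eta. \tag{A.5}$$
At level zero, (A.5) follows directly from $r_J\le4\lambda_J$.

The groups at one level are independent, and their $\sigma$-fields together contain $\mathcal F_I$. Therefore $h_I=f+f'$, where $f$ is the sum over levels of $E(\sum_Jr_J\mid\mathcal F_I)$ and $f'\ge0$ comes from the unassigned points. Those points lie in $R_I$. Independence within levels, (A.5) and (A.4) yield
$$E\int(f-Ef)^2\le48(L+1)^2(1+KM/b)V/\eta,\qquad E\int f'\le2V/(\eta b).$$
Since $0\le Ef=\mu-Ef'$, we have $|Ef-\nu|\le|\mu-\nu|+\min(\nu,Ef')$. Thus $(Ef-\nu)^2\le2(\mu-\nu)^2+2\nu Ef'$.

*Integration.* We always have $(b+h_I)/\omega\le G/\eta$. By convexity of $\phi$, whose derivative is the logarithm,
$$\omega\phi\{(b+h_I)/\omega\}\le(f-\nu)^2/\omega+f'\log(G/\eta).$$
For $\eta\ge1/G$, it follows that
$$\Phi(\eta)\le C\log^2G\,\Big(1+\frac{KM}b\Big)\frac V{\eta b}+\frac2b\int(\mu-\nu)^2.$$
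For $\eta<1/G$, use $\Phi(\eta)\le\omega\{1+\log(G/\eta)\}$, whose integral over that range is at most $C\log G$. Substitution in (A.3) completes the proof. ∎

For a count vector $X$ with nonrandom total $k$, let $d(X)$ be the relative entropy of its random ordering with respect to $u^k$. This equals $k\log G$ minus the entropy of that ordering. The next lemma lets a nearly independent sample replace the added points. It uses a splitting construction like that of Nummelin (1978).

**LEMMA 4.** *Let $R$ and $S$ be independent, with nonrandom totals $k$ and $\nu$, where $k+\nu<G$. Let $d_j$ be the value of $d$ for $S$ together with $j$ independent uniform points. If $1/G\le\delta\le1/8$ and $\zeta$ is binomial with parameters $(k,\delta)$, then*
$$d(R+S)\le(1+8\delta\log G)\,d(R)+Ed_\zeta+\log G.$$

*Proof.* We first show that
$$\phi\{\delta+(1-\delta)y\}\ge\phi(\delta)\phi(y)\qquad(y\ge0). \tag{A.6}$$
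With $x=y-1$, Taylor's formula writes the left-hand side as
$$x^2\int_0^1\frac{1-s}{1+sx}\,\frac{(1-\delta-s)_+}{1-s}\,ds.$$
Both factors are nonincreasing in $s$, and their integrals are $\phi(y)/x^2$ and $\phi(\delta)$. Chebyshev's integral inequality gives (A.6). Note also that $\phi(\delta)\ge1/2$.

For a density $q$, put $p=(q-\delta)_+$, $q'=p/\int p$ and $\tilde q=\delta+(1-\delta)q'$. Since $\int p\ge1-\delta$, the total variation distance between $q$ and $\tilde q$ is
$$\int(\delta-q)_+\le\delta\,u(q<\delta)\le2\delta\int\phi(q). \tag{A.7}$$
The function $c\mapsto c\int\phi(p/c)$ is minimised at $c=\int p$. Hence, by (A.6),
$$(1-\delta)\int\phi(q')\le\int\phi\{p/(1-\delta)\}\le\int\phi(q)/\phi(\delta). \tag{A.8}$$

Let $R_1,\ldots,R_k$ be the random ordering of $R$, and let $q_j$ be the conditional density of $R_j$ given its predecessors. Then $d(R)=\sum_jE\int\phi(q_j)$. Generate triples $(\xi_j,\tilde R_j,R_j)$ successively, independently of $S$. Given all earlier triples, $\xi_j$ is Bernoulli with mean $\delta$. The point $\tilde R_j$ is uniform if $\xi_j=1$ and has density $q_j'$ otherwise. The point $R_j$ has density $q_j$ and is maximally coupled with $\tilde R_j$. By (A.7), the expected number of disagreements is at most $2\delta d(R)$.

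By (A.8), the chain rule and convexity, $(\xi,\tilde R)$ has relative entropy at most $d(R)/\phi(\delta)$ with respect to independent Bernoulli and uniform variables. Let $Y_1$ consist of $\xi$ and the points with $\xi_j=1$, let $Y_0$ list the other points, and put $\zeta=\sum_j\xi_j$. The variable $Y_1$ has exactly its reference law. The conditional relative entropy of $Y_0$ given $Y_1$ is at most $d(R)/\phi(\delta)$.

Let $Y$ be a random ordering of $S$ together with the points in $Y_1$. Given $\zeta$, it has relative entropy $d_\zeta$. Given $Y_1$, it is independent of $Y_0$. By convexity, the conditional relative entropy of $Y_0$ given $(Y,\zeta)$ is therefore at most that given $Y_1$. Concatenating and shuffling, we obtain
$$d(\tilde R+S)\le Ed_\zeta+d(R)/\phi(\delta).$$

Finally, order $R+S$ and $\tilde R+S$ by the same random permutation. One sequence is recovered from the other by giving the number, positions and values of the disagreements. Their entropies thus differ by at most $\log G+4\delta d(R)\log G$. The result follows because $1/\phi(\delta)\le1+4\delta\log G$. ∎

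*Proof of Theorem 1.* The proof has four steps.

*Step 1: Preliminary reductions.* The relative entropy in (3.1) is the supremum of its values over finite measurable partitions of $\mathcal Z$. Assumption 1 survives such a partition if $w_i$ is replaced by its cell averages. We may therefore take $\mathcal Z$ finite and $Q>0$.

Given $U_i$, the count vector $S_i$ of subject $i$ is $Nw_iQ$-spread. Given all the effects $U$, the sum $\sum_iS_i$ is thus $n\bar wQ$-spread, where $\bar w=m^{-1}\sum_iw_i$.

Let $\ell$ and $\ell_U$ be the unconditional and conditional densities of the shuffled data $Z_1,\ldots,Z_n$ with respect to $Q^n$. Then
$$\ell_U\le\frac{n^n}{n!}\prod_j\bar w(Z_j),\qquad E\bar w(Z_j)\le A^2,\qquad E(\ell/\ell_U)\le1.$$
Since $(\log_+x)^2\le x$, these give
$$\{E(\log_+\ell)^2\}^{1/2}\le1+n+nA\le3An. \tag{A.9}$$
This proves (3.1) when $A>n$ or $n$ is bounded. From now on $A\le n$ and $n$ is large, and all $O$ terms have absolute constants. Put
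$$r=\lceil6\log_2n\rceil,\quad G=n^{30},\quad\lambda_i=4rNw_i,\quad\Lambda=\sum_i\lambda_i,\quad M=4rAN.$$
Then $\varepsilon=G^{-1}E\int\Lambda^2dQ=O(n^{-24})$.

*Step 2: Reduction to $G$ points.* Apply Lemma 2 given $U_i$ to couple $S_i$ with $\Pi_i\sim{\rm Po}(\lambda_iQ)$, independently over $i$. Then ${\rm pr}(S_i\not\le\Pi_i)\le n_i2^{-r}$. Let $\kappa_i$ be the conditional law of $S_i$ given $(U_i,\Pi_i)$.

Draw $g_1,\ldots,g_G$ independently from $Q$, and independently of $U$. Regard $g$ as a map from $\{1,\ldots,G\}$ to $\mathcal Z$. Given $g$ and $U$, draw independent $\tilde\Pi_i\sim{\rm Po}\{(\lambda_i\circ g)u\}$, with images $g\tilde\Pi_i$ in $\mathcal Z$. Then draw $S_i'$ from $\kappa_i(U_i,g\tilde\Pi_i)$.

Say that subject $i$ succeeds if $S_i'\le g\tilde\Pi_i$. In that case, for each $z$, select at random $S_i'(z)$ of the points of $\tilde\Pi_i$ that map to $z$. Call the selection $\tilde S_i$ and put $S_i^\circ=\tilde S_i$. On failure, let $\tilde S_i$ be $n_i$ copies of the point 1 and put $S_i^\circ=0$. Given $g$, the subjects are independent, $|\tilde S_i|=n_i$ and $S_i^\circ\le\tilde\Pi_i$.

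We compare this system with the original one. Given $U$, each of $(g\tilde\Pi_i)_i$ and $(\Pi_i)_i$ is a sum of $G$ independent, identically distributed count vectors on $\{1,\ldots,m\}\times\mathcal Z$. Put $x=G^{-1}\int\Lambda\,dQ$. In both sums a term is zero with probability at least $1-x$, and is the single point $(i,z)$ with probability at least
$$G^{-1}\lambda_i(z)Q(z)\{1-x-\Lambda(z)/G\}.$$
These lower bounds add to at least $1-2G^{-2}\int\Lambda^2dQ$. The two sums are therefore within total variation distance
$$2G^{-1}\int\Lambda^2dQ. \tag{A.10}$$
Hence $(S_i')_i$ is within total variation distance $2\varepsilon$ of $(S_i)_i$, and the probability of any failure is $O(n^{-5})$.

We also need the functions $\mu_i=G\,E(S_i^\circ\mid g)$, which lie in $[0,M]$, to satisfy
$$E\int\Big|\sum_i\mu_i-n\Big|\,du\le1. \tag{A.11}$$
Let $\psi_i(U_i,z,\pi)$ be the probability of success with a specified point at $z$ selected, when the other Poisson points have counts $\pi$. The identity $E\{XF(X-1)\}=(EX)EF(X)$ for a Poisson variable $X$ gives
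$$\mu_i(a)=E\{\lambda_i(g_a)\psi_i(U_i,g_a,g\tilde\Pi_i)\mid g\}.$$
The corresponding quantity for the original system is
$$\mu_i^*(z)=E\{\lambda_i(z)\psi_i(U_i,z,\Pi_i)\}=E\{S_i(z)I(S_i\le\Pi_i)\}/Q(z).$$
By the definition of $Q$, we have $\sum_i\mu_i^*\le n$ and $\int(n-\sum_i\mu_i^*)dQ\le n^22^{-r}$.

Fix $U_i$, and put $F_z(g)=E\{\psi_i(U_i,z,g\tilde\Pi_i)\mid g,U_i\}$. Replacing one coordinate $g_c$ by $g_c'$ changes $F_z$ by at most $\{\lambda_i(g_c)+\lambda_i(g_c')\}/G$. By the Efron–Stein inequality, its variance is at most (A.10). Its mean differs from $E\{\psi_i(U_i,z,\Pi_i)\mid U_i\}$ by at most the smaller of 1 and (A.10).

To apply these bounds at $z=g_a$, first replace coordinate $a$ in the argument $g$ by an independent copy. The three errors have total mean square $O(\varepsilon)$. The Cauchy–Schwarz inequality then gives $E|\mu_i(a)-\mu_i^*(g_a)|=O(M\varepsilon^{1/2})$. Since $mM=O(n^3)$, (A.11) follows.

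*Step 3: Doubling the number of subjects.* We show that
$$E\,d\Big(\sum_i\tilde S_i\Big)\le CA^3N\log^{11}n, \tag{A.12}$$
where $d$ is computed given $g$.

Put the subjects in an independent random order, and let $\delta=(\log G)^{-2}$. For one subject, $d\le AN\log G$. At a general stage, let $R$ be the sum of the first $K_0$ vectors $\tilde S_i$. Let $S$ be the sum of the next $K=\min(K_0,m-K_0)$ vectors, with total $\nu$, and let $S^\circ$ be the corresponding sum of the $S_i^\circ$. We apply Lemma 4 given $g$ and the order, and must bound the overall mean of $d_\zeta$.

Put $b=\delta K_0N/4$, and let $D^\circ$ be the relative entropy in Lemma 3 for $S^\circ$. In that lemma, $V$ has mean at most $KM^2$. The function $\mu-\nu$ is a sum of $K$ of the functions $\mu_i-n_i$, sampled without replacement, and each is bounded by $M$. By (A.11),
$$E\int(\mu-\nu)^2\le KM^2+(K/m)^2mM\le2KM^2.$$
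Since $K/b\le4/(\delta N)$, Lemma 3 gives
$$ED^\circ\le C\delta^{-2}r^3A^3N\log^3G\le CA^3N\log^{10}n. \tag{A.13}$$

Now fix $j$ with $2b\le j\le n-\nu$. Map a count vector to a sequence of length $\nu+j$ by adding uniform points and shuffling. If the vector already has more than $\nu+j$ points, return a fresh uniform sequence instead. This map sends ${\rm Po}\{(\nu+b)u\}$ to $u^{\nu+j}$, so the image of $S^\circ+W$ has relative entropy at most $D^\circ$.

The image of $S+W$ is a mixture of the uniform law and the law defining $d_j$. The latter has weight ${\rm pr}(|W|\le j)\ge1/2$, so the mixture has relative entropy at least $d_j/2-\log2$. Let $\theta$ be the probability of a failure given $g$. By Fano's inequality, the entropies of the two images differ by at most $\log2+\theta n\log G$. Thus
$$d_j\le2D^\circ+4\log2+2\theta n\log G. \tag{A.14}$$

Over the random order, $\zeta$ has mean $4b$ and variance at most $\delta K_0N+\delta^2K_0AN^2$. By Chebyshev's inequality,
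$${\rm pr}(\zeta<2b)\le4/(\delta K_0N)+4A/K_0.$$
On this event we use $d_\zeta\le d_0\le K_0AN\log G$. Together with (A.13) and (A.14), this yields $Ed_\zeta\le CA^3N\log^{10}n$.

There are at most $\log G$ stages, so the factors $1+8\delta\log G$ in Lemma 4 have product at most $e^8$. This proves (A.12).

*Step 4: Return to the original space.* Order $\sum_i\tilde S_i$ at random. If its entries are distinct, apply $g$ to them; otherwise return a fresh sample from $Q^n$. Call the resulting law $P^\circ$. The same operation applied to a uniform sequence independent of $g$ gives exactly $Q^n$. Hence $D(P^\circ\|Q^n)$ is bounded by (A.12).

The probability that $\sum_i\tilde\Pi_i$ has a repeated point is at most $\varepsilon$. By Step 2, $P^\circ$ is therefore within total variation distance $O(n^{-5})$ of $P_n$.

Let $\ell^\circ=dP^\circ/dQ^n$ and $B=\{\ell>2\ell^\circ\}$. Since $P^\circ(B)\le P_n(B)/2$, we have $P_n(B)=O(n^{-5})$. Using (A.9) on $B$, and $\ell\le2\ell^\circ$ off $B$, we obtain
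$$D(P_n\|Q^n)\le2\int\ell^\circ\log_+(2\ell^\circ)\,dQ^n+3An\,P_n(B)^{1/2}\le2D(P^\circ\|Q^n)+C.$$
This proves (3.1). ∎

*Proof of Corollaries 1 and 2.* Data processing gives $P_n(B)\log\{1/Q^n(B)\}\le\Delta+\log2\le2\Delta$. This remains true when $B$ involves independent randomisation. Taking $v=2\Delta/\alpha$ in (2.1) gives (3.2).

The inequality of Marton (1986) states that any law $P$ on $\mathcal Z^n$ can be coupled with $Q^n$ with expected Hamming distance at most $\{nD(P\|Q^n)/2\}^{1/2}$. Corollary 2 follows. ∎

*Proof of Theorem 2.* For (a), let $Z_{ij}=j$. Then $Q$ is uniform on $\{1,\ldots,N\}$, and Assumption 1 holds with $w_i=1$. By Stirling's formula,
$$D(P_n\|Q^n)=\log\frac{N^n(m!)^N}{n!}\ge\frac{N-1}2\log(2\pi m)-\frac12\log N-\frac1{12n}\ge\frac{N-1}2\log m.$$

For (b), let $Q$ be uniform on $n^3$ points and put $k=\lfloor N/(3\log_2n)\rfloor$. Let the observations be independent, except that $Z_{i,2j}=Z_{i,2j-1}$ for $j\le k$. Each subject has joint density at most $n^{3k}\le2^N$. Under $P_n$, at least $mk$ entries repeat an earlier entry. Under $Q^n$, this has probability at most $\binom n{mk}n^{-2mk}\le n^{-mk}$. Hence $D(P_n\|Q^n)\ge mk\log n\ge n(\log2)/6\ge n/9$. ∎

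*Proof of Proposition 1.* In cases (i) and (ii), any $l$ responses have conditional density, given their covariates, at most $a^l$ with respect to the product of the laws $Q(\cdot\mid x,t)$. For (i), this holds because probabilities are at most one. For (ii), the joint error density is at most $\prod_j\sup_bk(e_j-b)$, while the conditional error density under $Q$ is at least $\inf_bk(e-b)$. In both cases take $w_i=a_0an_i/N$.

In case (iii), let $U_i=(b_{i1},\ldots,b_{in_i})$. Let $p_{ij}(z)$ be the ratio of the $N\{b_{ij}(x,t),\sigma^2\}$ density to the $N(0,\sigma^2+\tau^2)$ density, evaluated at $y-x^{\rm T}\beta_0-f_0(t)$. Assumption 1(a) holds with $w_i=a_0N^{-1}\sum_jp_{ij}$. Gaussian integration gives $Ep_{ij}(z)=1$ and $E\int p_{ij}^2dQ=1+\tau^2/\sigma^2$, which imply Assumption 1(b). ∎

## REFERENCES

ALWEISS, R., LOVETT, S., WU, K. & ZHANG, J. (2021). Improved bounds for the sunflower lemma. *Ann. Math.* **194**, 795–815.

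BARTLETT, P. L., BOUSQUET, O. & MENDELSON, S. (2005). Local Rademacher complexities. *Ann. Statist.* **33**, 1497–537.

BROWN, T. C. (1983). Some Poisson approximations using compensators. *Ann. Prob.* **11**, 726–44.

CAI, T. T. & YUAN, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* **39**, 2330–55.

FRANKSTON, K., KAHN, J., NARAYANAN, B. & PARK, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. Math.* **194**, 475–95.

GRIGELIONIS, B. (1963). On the convergence of sums of random step processes to a Poisson process. *Theory Prob. Applic.* **8**, 177–82.

HAN, Y. & NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

HE, X. & SHI, P. (1996). Bivariate tensor-product B-splines in a partly linear model. *J. Mult. Anal.* **58**, 162–81.

HE, X., ZHU, Z.-Y. & FUNG, W.-K. (2002). Estimation in a semiparametric model for longitudinal data with unspecified dependence structure. *Biometrika* **89**, 579–90.

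JACOD, J. (1975). Multivariate point processes: Predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahr. verw. Geb.* **31**, 235–53.

KONTOYIANNIS, I., HARREMOËS, P. & JOHNSON, O. (2005). Entropy and the law of small numbers. *IEEE Trans. Info. Theory* **51**, 466–72.

LI, K. (2026). Generalized deep regression for repeated measurements. arXiv:2609.25605.

LIANG, K.-Y. & ZEGER, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73**, 13–22.

MARTON, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Info. Theory* **32**, 445–6.

MASSART, P. & NÉDÉLEC, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* **34**, 2326–66.

MOSSEL, E., NILES-WEED, J., SUN, N. & ZADIK, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

NUMMELIN, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahr. verw. Geb.* **43**, 309–18.

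YAN, S. & YAO, F. (2023). Nonparametric regression for repeated measurements with deep neural networks. arXiv:2302.13908.

YANG, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* **7**, 633–55.

ZHANG, X. & WANG, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44**, 2281–321.
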